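# Indeterminacy of Persistently Optimal Policies under Generalized Discounting

Claude

*Autonomous unpublished manuscript*

We consider Markov decision processes in which the expectation of $u_0+\delta(u_1+\delta(u_2+\cdots))$ is maximized. The discount function $\delta$ is an increasing generalized contraction with $\delta(0)=0$ and $\delta(-\infty)=-\infty$. For every nonlinear $\delta$ we construct a countable model with two actions and a one-period utility bounded from above, in which a coin is tossed between decisions and the state at a decision time reveals only the date. Every rule that assigns actions to past tosses becomes the only optimal behavior after an arbitrarily small change of the transition law. In this class of models the utility can be chosen bounded if $\delta$ is smooth and nonaffine on some interval, but not if $\delta$ is piecewise linear. We also find a sharp impatience threshold in a fixed model with five states. Every rule is enforced by some smooth $\delta$ with $\delta(2)<1$, whereas the smooth $\delta$ with $0<\delta'<1$ and $\delta(2)\ge1$ together enforce only a null set of rules.

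*Key words:* stochastic dynamic programming; persistently optimal policies; generalized discounting; indeterminacy; minimum impatience

*MSC2020 subject classification:* Primary: 90C40; secondary: 90C39, 39B22

## 1. Introduction.

When rewards are discounted by a constant factor, standard compactness and continuity conditions guarantee a stationary optimal policy; see Blackwell [4] and Schäl [16]. Following the recursive approach of Koopmans [10], Jaśkiewicz et al. [9] replaced the factor by a discount function $\delta$. They evaluated a stream of one-period utilities by

$$U=u_0+\delta(u_1+\delta(u_2+\cdots)) \tag{1}$$

and maximized the expectation of $U$. For one-period utilities bounded from above, and under the usual conditions, they obtained a nonrandomized *persistently optimal* policy, that is, one which is optimal after every finite history. This policy may use the whole past. They remarked that a stationary or Markov optimal policy should not be expected, but gave no counterexample. Bäuerle et al. [3] later recovered stationarity for a different criterion, in which expectation and discounting alternate.

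There is much room between stationary policies and arbitrary ones, and other nonlinear criteria lie in it. An exponential utility of the discounted sum admits Markov optimal policies (Jaquette [8]; see Marthe et al. [12] on the special role of this utility). A general utility of the sum requires two additional real state variables (Bäuerle and Rieder [2]). Haskell [7] constructs, abstractly, the smallest state augmentation for history-dependent preferences over a finite horizon. One might therefore hope to refine the theorem in [9] for some discount functions, such as those that are concave, nearly linear, or have only two slopes.

In this paper we show that no nonlinear $\delta$ admitted in [9] restricts the way in which optimal actions depend on the past. For each such $\delta$ we construct a model in which $2^n$ state histories of equal length lead to the $n$th decision state. *Every* assignment of actions to all these histories is uniquely optimal for a suitable transition law (Theorem 1). No smoothness of $\delta$ is assumed. The construction uses utilities that are unbounded from below, as [9] allows. Theorem 2 shows that this is unnecessary for smooth $\delta$ and, within our class of models, unavoidable for piecewise linear $\delta$. In Theorem 3 we fix a model with five states and vary $\delta$ instead. For smooth $\delta$ with $0<\delta'<1$, arbitrary behavior can be produced in the region $\delta(2)<1$, where two units tomorrow are worth less than one today, and cannot be produced outside it.

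The closest results in spirit belong to deterministic growth theory. Boldrin and Montrucchio [5] showed that any smooth stationary policy is optimal for some concave utility and a small enough discount factor. Montrucchio and Sorger [14] and Mitra and Sorger [13] showed that complicated policies require impatience. In those papers the one-period utility is fitted to the policy. In our Theorem 1 the preferences are fixed in advance, and only the probabilities of rare events are fitted. The main step is a linear independence theorem for compositions of the maps $z\mapsto r+\delta(z)$. It is proved in §6, which uses no probability.

## 2. Preliminaries.

Let $R$ denote the real line and $\Omega$ the set of finite binary words, including the empty word $\varnothing$. The length of a word $w$ is $|w|$, and $vw$ denotes concatenation. *Smooth* means $C^\infty$.

We need two facts from linear algebra. They are linear relatives of the separation lemma of Neumann [15], and the use of exterior products is borrowed from Lovász [11]. Let $\mathcal E$ be a real vector space and $\mathcal B$ a nonempty family of finite-dimensional subspaces. A subspace $C$ is a *transversal* of $\mathcal B$ if $C\cap B\ne\{0\}$ for every $B\in\mathcal B$.

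**Lemma 1.** *If the least dimension $d$ of a transversal of $\mathcal B$ is finite, then the $d$-dimensional transversals span a finite-dimensional space.*

*Proof.* We construct finite-dimensional spaces $P_0=\{0\}\subset P_1\subset\dots\subset P_d$ such that $\dim(C\cap P_j)\ge j$ for every $d$-dimensional transversal $C$. Then $P_d$ contains all such $C$.

Write $\omega_B$ for the exterior product of a basis of $B$. Two finite-dimensional subspaces $B,B'$ intersect trivially if and only if $\omega_{B'}\wedge\omega_B\neq0$. Suppose that $P_j$ is given and $j<d$. The space $\bigwedge^jP_j$ is finite dimensional. Hence the common kernel on it of the maps $\xi\mapsto\xi\wedge\omega_B$, $B\in\mathcal B$, is already the common kernel for finitely many members $B_1,\dots,B_s$. Put $P_{j+1}=P_j+B_1+\dots+B_s$.

It suffices to consider $C$ for which $C'=C\cap P_j$ has dimension exactly $j$. Since $j<d$, the space $C'$ is not a transversal. Thus $\omega_{C'}$ is not in the common kernel, and $C'\cap B_i=\{0\}$ for some $i$. A nonzero vector of $C\cap B_i$ then belongs to $C\cap P_{j+1}$ but not to $C'$. □

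Call a family $\{S_\theta\}$ of injective linear operators on $\mathcal E$ *separating* if, for every finite-dimensional subspace $W$, there are two products $S,S'$ of these operators, with the same positive number of factors, such that $SW\cap S'W=\{0\}$.

**Lemma 2.** *If $\{S_\theta\}$ is not separating, then there are nonzero finite-dimensional subspaces $Y_0,Y_1,Y_2$ such that*

$$S_\theta Y_0=Y_1\quad\text{and}\quad S_\theta Y_1=Y_2\qquad\text{for every }\theta. \tag{2}$$

*Proof.* Let $W$ violate the definition, and let $\mathcal B_k$ consist of the spaces $SW$, where $S$ has $k$ factors. Every member of $\mathcal B_k$ is a transversal of $\mathcal B_k$. So the least dimension $d_k$ of a transversal satisfies $1\le d_k\le\dim W$. By Lemma 1, the span $Q_k$ of the $d_k$-dimensional transversals is finite dimensional.

If $C$ is a transversal of $\mathcal B_{k+1}$, then its preimage $S_\theta^{-1}(C)$ is a transversal of $\mathcal B_k$ of no larger dimension. Hence $d_k$ is nondecreasing and so eventually constant. For large $k$ and $\dim C=d_{k+1}$, the preimage must have dimension $d_k=\dim C$, and therefore $C=S_\theta(S_\theta^{-1}(C))\subset S_\theta Q_k$.

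Thus $Q_{k+1}\subset S_\theta Q_k$ for all $\theta$ and all large $k$. The positive integers $\dim Q_k$ are then eventually constant, and from that point on the inclusions are equalities. □

## 3. The dynamic programming model.

We use the model of [9] with a countable discrete state space $X$, finite action sets, a transition law $q$, and a one-period utility $u:X\to R$ bounded from above. Throughout, $\delta:R\to R$ satisfies the assumptions of that paper.

**(A1)** We have $|\delta(z)-\delta(z')|\le\gamma(|z-z'|)$ for a continuous increasing $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(t)<t$ for all $t>0$.

**(A2)** The function $\delta$ is nondecreasing, $\delta(0)=0$, and $\delta(z)\to-\infty$ as $z\to-\infty$.

We call $\delta$ *nonlinear* if it is not of the form $\delta(z)=\beta z$. Policies may be randomized and history dependent. A policy $\pi$ is *persistently optimal* if $E_h^\pi U=V(h):=\sup_{\pi'}E_h^{\pi'}U$ after every finite history $h$. Here $U$ is the utility (1) of the whole path, with $u_t=u(x_t)$.

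We quote three facts from [9, Lemmas 2 and 3, Theorem 2]. The limit (1) exists in $[-\infty,\infty)$. It is bounded on the streams with entries in a given bounded set. A nonrandomized persistently optimal policy exists in every model of the above kind.

For $r\in R$ and a string $b=(r_1,\dots,r_k)$, put

$$T_r(z)=r+\delta(z),\qquad T_b=T_{r_1}\circ\dots\circ T_{r_k}.$$

We study two classes of models, which share the following features.

(i) There are *decision states*, with actions $0$ and $1$. All other states have one action. The decisions are numbered $n=0,1,\dots$.

(ii) There are *exit states* $e_z$, $z\in Z$, where $Z\subset R$ is countable, bounded from above, and contains $0$. We have $u(e_z)=z$, and every $e_z$ leads to $e_0$.

(iii) After action $c$ at decision $n$, the process exits with probability $\eta_n\in(0,1)$. It then moves to $e_z$, where $z$ has distribution $\nu_n^c$. Otherwise a fair coin $w_{n+1}\in\{0,1\}$ is tossed. The word $w=w_1\cdots w_n$ is the *record* at decision $n$.

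(iv) The *exit scheme* $(\eta_n,\nu^0_n,\nu^1_n)_{n\ge0}$ satisfies

$$\sum_{n}\Big(\eta_n\prod_{j<n}(1-\eta_j)\Big)\max_c\int|z|\,\nu_n^c(dz)<\infty. \tag{3}$$

A **ladder** has decision states $d_0,d_1,\dots$, all with the same utility $\rho$, and starts at $d_0$. For each $n\ge1$, two deterministic chains of states *of equal length* lead from $d_{n-1}$ to $d_n$, and the toss $w_n$ selects one of them. The utilities along these chains form strings $b_n^0$ and $b_n^1$, whose entries are bounded uniformly in $n$. Put

$$F_\varnothing=T_\rho,\qquad F_{wi}=F_w\circ T_{b^i_{|w|+1}}\circ T_\rho. \tag{4}$$

A ladder specifies the states, the actions and $u$. Its transition law is completed by an exit scheme.

A **stationary income model** has two decision states $0$ and $1$, with utilities $r_0$ and $r_1$. It starts at $0$, and a toss $i$ leads directly to state $i$. The exit scheme $(\eta,\nu^0,\nu^1)$ does not depend on $n$. Here we put

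$$G_w=T_{r_{w_1}}\circ\dots\circ T_{r_{w_n}},\qquad F_w=T_{r_0}\circ G_w.$$

In both classes, a path that exits to $e_z$ at record $w$ has utility $F_w(z)$. Define

$$\Delta(w)=\int F_w\,d\nu^1_{|w|}-\int F_w\,d\nu^0_{|w|}.$$

A history is *possible* if it begins at the initial state and each of its transitions has positive probability. A *rule* is a map $\sigma:\Omega\to\{0,1\}$. The record determines the past states, so every nonrandomized policy follows some rule along its own paths.

**Definition 1.** A model *enforces* $\sigma$ if every persistently optimal policy chooses $\sigma(w)$ with probability one after every possible history that ends at a decision with record $w$.

**Lemma 3.** *A model of either class enforces $\sigma$ if and only if*

$$(2\sigma(w)-1)\Delta(w)>0\qquad\text{for all }w\in\Omega. \tag{5}$$

*In that case, a policy is optimal at the initial state if and only if it follows $\sigma$ almost surely.*

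*Proof.* The actions affect neither the tosses nor the time of exit. On paths without exit, $U$ is a bounded function of the tosses. Each $F_w$ is $1$-Lipschitz and the numbers $F_w(0)$ are bounded, so $U$ is integrable by (3).

Call action $0$ a mistake at $w$ if $\Delta(w)>0$, and action $1$ a mistake if $\Delta(w)<0$. Split the expectation according to the record at exit. For every possible history $h$ this gives

$$V(h)-E_h^\pi U=\sum_{w\in\Omega}\eta_{|w|}\,|\Delta(w)|\;P_h^\pi(\text{a mistake is made at }w), \tag{6}$$

where only actions not already contained in $h$ are counted. This proves the sufficiency of (5) and the last assertion.

If the product in (5) is negative for some $w$, then by (6) a persistently optimal policy rejects $\sigma(w)$. If $\Delta(w)=0$, take a persistently optimal policy and let it choose $1-\sigma(w)$ at one possible history $h$ with record $w$. This can affect only the conditional expectations given $h$ and its initial segments, and these remain optimal by (6). In both cases $\sigma$ is not enforced. □

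## 4. Main results.

**Definition 2.** A ladder is *universal* for $\delta$ if, for every rule $\sigma$ and every $\varepsilon>0$, some exit scheme with $\sum_n\eta_n<\varepsilon$ enforces $\sigma$.

Under all these schemes the process coincides, with probability at least $1-\varepsilon$, with one fixed uncontrolled process that never exits.

**Theorem 1.** *Assume* (A1) *and* (A2). *A universal ladder for $\delta$ exists if and only if $\delta$ is nonlinear.*

*Proof.* If $\delta$ is linear, then the $F_w$ with $|w|=n$ are affine with a common slope. So $\Delta(w)$ depends only on $|w|$, and the same is true of every enforced rule.

Let $\delta$ be nonlinear. Proposition 1 in §6 provides $\rho$, strings $b_n^i$, and an interval $I$ bounded from above, such that

$$\text{for every }n,\text{ the functions }1\text{ and }F_w,\ |w|=n,\text{ are linearly independent on }I. \tag{7}$$

Let $Z$ consist of $0$ and the rational points of $I$. This defines the ladder.

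Fix $\sigma$ and $\varepsilon\in(0,1)$. By continuity, the functions in (7) are independent on $Z$. Hence the vectors $(1,(F_w(z))_{|w|=n})$, $z\in Z$, span $R^{1+2^n}$. There is therefore a finitely supported signed measure $\mu_n$ on $Z$ with

$$\mu_n(Z)=0,\qquad\int F_w\,d\mu_n=2\sigma(w)-1\quad\text{for }|w|=n.$$

Write $\mu_n=M_n(\nu^1_n-\nu^0_n)$, where $M_n>0$ and the $\nu_n^c$ are finitely supported probability measures. Let $m_n$ be the largest $|z|$ in their supports, and put $\eta_n=\varepsilon2^{-n-2}/(1+m_n)$. Then (3) holds, $\sum_n\eta_n<\varepsilon$, and $\Delta(w)=(2\sigma(w)-1)/M_{|w|}$. Lemma 3 completes the proof. □

### 4.1. Models with bounded utility.

**Theorem 2.** *Assume* (A1) *and* (A2).

(a) *If $\delta$ is smooth and nonaffine on some open interval, then there is a universal ladder with bounded $u$.*

(b) *If $\delta$ is piecewise linear with finitely many pieces, then for every ladder with bounded $u$ there is a rule that no exit scheme enforces.*

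*Proof.* (a) By Proposition 2 in §6, property (7) can be achieved with a bounded interval $I$. The preceding proof then yields a bounded set $Z$.

(b) The four functions $F_v$, $|v|=2$, have finitely many kinks in total. By (4), $F_{v0^n}=F_v\circ H_n$, where $H_n$ does not depend on $v$. By (A1), the diameter of $H_n(Z)$ is at most the $n$th iterate of $\gamma$ at $\operatorname{diam}Z$, which tends to zero. So for some $n$ the set $H_n(Z)$ lies in an interval containing at most one of the kinks.

On that interval the four functions $F_v$ belong to a space of dimension three. Hence $\sum_v\alpha_vF_{v0^n}=0$ on $Z$, with not all $\alpha_v$ zero. Thus $\sum_v\alpha_v\Delta(v0^n)=0$ for every exit scheme. A rule with $\sigma(v0^n)=1$ exactly when $\alpha_v>0$ cannot satisfy (5). □

### 4.2. A finite model. The impatience threshold.

Let $\mathcal M$ be the stationary income model with $r_0=0$, $r_1=1$, $Z=\{0,1,2\}$, and any fixed $\eta\in(0,1)$. At exit, action $0$ pays $1$ for sure, and action $1$ pays $0$ or $2$ with equal probabilities. This model has five states.

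**Theorem 3.** (a) *Let $0<\beta<1/2$, $k\ge1$, and $\varepsilon>0$. For every rule $\sigma$ there is a smooth $\delta$ satisfying* (A1) *and* (A2) *for which $\mathcal M$ enforces $\sigma$. It can be chosen so that $0<\delta'<1$, $\delta(2)<1$, and $\delta(z)-\beta z$ and its first $k$ derivatives are bounded by $\varepsilon$ on $R$.*

(b) *Let $\delta$ be smooth and satisfy* (A1), (A2), *$0<\delta'<1$, and $\delta(2)\ge1$. Consider $\mathcal M$, or any stationary income model with $r_0=0$, $r_1=1$, and bounded $Z$. Then there are words $p$ and $s$ such that the sign of $\Delta(pvs)$, which may be zero, is the same for all $v\in\Omega$.*

In case (b), an enforced rule is constant on one of the countably many infinite sets $\{pvs:v\in\Omega\}$. Hence all such $\delta$ and all such models together enforce only a set of rules that is meager, and null for the fair product measure on $\{0,1\}^\Omega$. For instance, they never enforce the parity of the number of ones in $w$.

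*Proof.* (a) Put $\Phi_i(x)=\beta(i+x)$, $\Phi_w=\Phi_{w_1}\circ\dots\circ\Phi_{w_n}$, and $C_0=[0,2\beta]$. Since $2\beta<1$, the intervals $\Phi_0(C_0)=[0,2\beta^2]$ and $\Phi_1(C_0)=[\beta,\beta+2\beta^2]$ are disjoint subsets of $[0,2\beta)$. Thus $C_n=\bigcup_{|w|=n}\Phi_w(C_0)$ is a disjoint union, and the sets $C_n$ decrease to a compact set $C$. This set contains all the points $\Phi_w(0)$ and $\Phi_w(\beta)=\Phi_{w1}(0)$.

For $|w|=n$, the point $y_w=\Phi_w(2\beta)\in(0,1)$ belongs to $C_n\setminus C_{n+1}$. The compact set $C_{n+1}$ contains $C$ and all $y_v$ with $|v|>n$. So the points $y_w$ are distinct, and each has a neighborhood that misses $C$ and all the others. Choose a smooth $1$-periodic function $\varphi_w$ that equals $1$ at $y_w$ and vanishes on $C$ and at all other $y_v$. Define

$$f(x)=x+\sum_{w\in\Omega}(2\sigma(w)-1)\varepsilon_w\varphi_w(x),\qquad\delta(z)=f(\beta f^{-1}(z)). \tag{8}$$

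Take $\varepsilon_w>0$ so small that the series converges in every $C^j$ norm and has a small $C^k$ norm. Then $f$ is an increasing diffeomorphism, $f(x+1)=f(x)+1$, and $f$ fixes the integers. The periodic functions $f-\mathrm{id}$ and $f^{-1}-\mathrm{id}$ are as small as we wish in $C^k$, and hence so is $\delta(z)-\beta z$. In particular, we can keep $\delta'$ in a compact subinterval of $(0,1)$. With $\delta(0)=0$, this gives (A1) and (A2). Also $\delta(2)=f(2\beta)<f(1)=1$.

Since $T_i(f(x))=f(i+\beta x)$ for $i=0,1$, we have $F_w(z)=f(\Phi_w(\beta z))$ for $z=0,1,2$. Therefore

$$\Delta(w)=\tfrac12f(\Phi_w(0))+\tfrac12f(y_w)-f(\Phi_w(\beta))=\tfrac12(2\sigma(w)-1)\varepsilon_w,$$

and Lemma 3 applies.

(b) Let $L$ be the utility of the stream $(1,1,\dots)$, which is the fixed point of $T_1$. From $T_1(2)\ge2$ we get $L\ge2$. Thus $\Lambda=[0,L]$ satisfies

$$T_0(\Lambda)\cup T_1(\Lambda)=[0,L-1]\cup[1,L]=\Lambda. \tag{9}$$

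Let $J$ be a compact interval containing $\Lambda$ and $Z$. Both $T_0$ and $T_1$ map $J$ into itself, and $\theta:=\max_J\delta'<1$.

Put $\lambda=\delta'(0)\in(0,1)$. By the linearization theorem of Sternberg [17], there is a smooth $K$ near $0$ with $K(0)=0$, $K'(0)=1$, and $K\circ\delta=\lambda K$. The iterates of $\delta$ tend to $0$ locally uniformly, so this equation extends $K$ smoothly to $R$, with $K'>0$. Put

$$\tilde T_i=K\circ T_i\circ K^{-1},\qquad g=\delta\circ K^{-1},\qquad J_w=K(G_w(J)).$$

The length $\ell_w$ of $J_w$ is positive and is $O(\theta^{|w|})$. Let $\mu_w$ be the image of $\nu^1-\nu^0$ under $K\circ G_w$. It is carried by $J_w$ and has total variation at most $2$. Moreover, $\mu_{iw}$ is the image of $\mu_w$ under $\tilde T_i$, and $\Delta(w)=\int g\,d\mu_w$.

We may assume $\nu^1\ne\nu^0$. By the Weierstrass theorem, there is a least $j\ge1$ such that $m(w):=\int y^j\mu_w(dy)$ is nonzero for some word, say $s_0$. Every $\mu_w$ annihilates the polynomials of degree less than $j$. So for smooth $\psi$ and any $\xi\in J_w$, Taylor's formula gives

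$$\Big|\int\psi\,d\mu_w-\frac{\psi^{(j)}(\xi)}{j!}\,m(w)\Big|\le2\,\ell_w^{j+1}\max_{K(J)}|\psi^{(j+1)}|. \tag{10}$$

Put $a(w)=m(w)/\ell_w^j$. Choose $\xi\in J_w$ with $\ell_{iw}=\tilde T_i'(\xi)\ell_w$, and apply (10) to $\psi=(\tilde T_i-\tilde T_i(\xi))^j$. This yields $m(iw)=\tilde T_i'(\xi)^jm(w)+O(\ell_w^{j+1})$. Since $\tilde T_i'$ is bounded away from zero on $K(J)$, we obtain $a(iw)=a(w)+O(\ell_w)$, uniformly in $w$ and $i$. In addition, $a(0w)=a(w)$ exactly, because $\tilde T_0(y)=\lambda y$.

Take $s=0^ns_0$. Summing a geometric series gives $a(vs)=a(s_0)+O(\theta^n)$, uniformly in $v$. By (10) with $\psi=g$,

$$\frac{j!\,\Delta(vs)}{\ell_{vs}^{\,j}}=g^{(j)}(\xi)\,a(s_0)+O(\theta^n),\qquad\text{uniformly in }v\in\Omega,\ \xi\in J_{vs}. \tag{11}$$

By (9), each point of $K(\Lambda)$ lies in $J_p$ for arbitrarily long words $p$. Suppose that $g^{(j)}$ is nonzero at some point of $K(\Lambda)$. Then it has a constant sign and is bounded away from zero on some $J_p$. As $J_{pvs}\subset J_p$, formula (11) with large $n$ shows that all $\Delta(pvs)$ have the same sign.

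Otherwise $g$ is a polynomial of degree less than $j$ on $K(\Lambda)$. Choose $p$ with $J_p\subset K(\Lambda)$, by taking a short $J_p$ that contains an interior point. Then $\Delta(pv)=0$ for all $v$. □

**Remark 1.** Smoothness cannot be dropped from Theorem 3(b). In (8) take $\beta=1/2$, and let $\varphi_w$ be the $1$-periodic tent function that equals $-1$ at the midpoint of the dyadic interval $\Phi_w([0,1])$ and vanishes on the rest of $[0,1]$ outside that interval. For small $\varepsilon_w$, the resulting $\delta$ satisfies (A1) and (A2), and $\delta(2)=1$. The second difference of $\varphi_v$ over the endpoints and midpoint of $\Phi_w([0,1])$ vanishes for $v\neq w$. Hence $\Delta(w)=(2\sigma(w)-1)\varepsilon_w$, and every rule can be enforced. We do not know whether this is possible with nonsmooth $\delta$ and $\delta(2)>1$.

**Remark 2.** Stop the ladder of Theorem 1 at decision $N$ by putting $\eta_N=1$, and delete the unused states. Formula (6) still holds, so any rule for the records of length at most $N$ is enforced in a finite model. In particular, Markov policies suffice in all finite models only if $\delta$ is linear.

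**Remark 3.** The theorems concern exact optimality. The loss from a mistake is positive, but it may decrease very quickly with the date. We claim no bound for $\varepsilon$-optimal policies with a given $\varepsilon>0$.

## 5. Examples.

**Example 1 (No toss can be forgotten).** Let $\delta$ be nonlinear. Choose integers $1\le j(n)\le n$ that take every positive value infinitely often. Use Theorem 1 to enforce a rule with $\sigma(w)=w_{j(|w|)}$ for $w\neq\varnothing$. Consider a controller that knows the date, updates a memory deterministically from each new toss, and draws its action using only the date and the memory.

Suppose that two records of length $n$ differ at position $i$ and produce the same memory. Extend both by the same tosses to a length $n'$ with $j(n')=i$. The controller treats the two extensions alike, although $\sigma$ does not. Both extensions have positive probability, so by Lemma 3 the controller is not optimal even at the initial state. An optimal controller therefore needs $2^n$ memory values at decision $n$, for every $n$. By Theorem 2(a), this happens with bounded $u$ for $\delta(z)=0.9z+\epsilon\sin z$, whatever $\epsilon\in(0,0.1)$ is.

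**Example 2 (Different factors for gains and losses).** Let $\delta(z)=\beta_1z$ for $z\ge0$ and $\delta(z)=\beta_2z$ for $z<0$, where $\beta_1\ne\beta_2$ lie in $(0,1)$. This is the basic nonlinear example in [9]. Assume that $\beta_2$ is rational. We show that the date can then be removed from the state: in a stationary income model with $r_0=1$ and $r_1=\sqrt2$, every rule is enforced by some pair $\nu^0,\nu^1$.

For $|w|=n$, the only zero of $G_w$ is

$$k_w=-\sum_{j=1}^nr_{w_j}\beta_2^{-(n+1-j)}\le-n.$$

These numbers are distinct. Indeed, if $k_v=k_w$, then their rational parts agree and so do their coefficients of $\sqrt2$. Adding the two equalities gives $|v|=|w|$. Then $v=w$, because a nonzero polynomial with coefficients in $\{-1,0,1\}$ has no rational root in $(0,1)$. We can thus choose $t_w\in(0,1)$ so that $I_w=[k_w-t_w,k_w+t_w]$ contains no other $k_v$.

The kinks of $F_v$ lie among the points $k_s$ with $s$ a suffix of $v$. So $F_v$ is affine on $I_w$ unless $w$ is a suffix of $v$. The function $G_w$ maps $I_w$ affinely onto a subinterval of $(-1,1)$ centered at $0$. Both incomes are at least $1$, and hence

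$$F_{vw}=\text{const}+\beta_1^{|v|}\,\delta\circ G_w\quad\text{on }I_w.$$

Let $B_w$ be the signed measure with masses $1,-2,1$ at $k_w-t_w,\ k_w,\ k_w+t_w$, rescaled so that $\int F_w\,dB_w=1$. This is possible because $\beta_1\ne\beta_2$. Put $D_w=B_w-\beta_1(B_{0w}+B_{1w})$. Then $\int F_v\,dD_w$ equals $1$ for $v=w$ and $0$ otherwise.

Now let $\mu=\sum_w(2\sigma(w)-1)\varepsilon_wD_w$, where $\varepsilon_w>0$ and $\sum_w\varepsilon_w\int(1+|z|)\,d|D_w|<\infty$. This measure has total mass zero and is carried by a countable set bounded from above. Take its normalized positive and negative parts as $\nu^1$ and $\nu^0$. Then (3) and (5) hold for every $\eta\in(0,1)$.

## 6. Basic independence results.

It remains to establish (7). Let $\mathcal E$ be the space of Lipschitz functions on $R$, modulo those that are constant near $-\infty$. Define $S_rF=F\circ T_r$. By (A1) and (A2), $T_r$ is Lipschitz and maps each half-line $(-\infty,a]$ onto $(-\infty,T_r(a)]$. Hence $S_r$ is well defined and injective on $\mathcal E$.

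An *exponential polynomial* is a finite sum $\sum_\lambda P_\lambda(y)e^{\lambda y}$ with distinct complex *exponents* $\lambda$ and nonzero polynomials $P_\lambda$. We use the standard fact that if it is bounded near $-\infty$, then all its exponents have nonnegative real parts. The first step below adapts to half-lines the classical description of finite-dimensional translation invariant spaces; see Anselone and Korevaar [1].

**Lemma 4.** *If $\delta$ is not affine on any half-line $(-\infty,a]$, then $\{S_0,S_1,S_{\sqrt2}\}$ is separating on $\mathcal E$.*

*Proof.* Suppose not, and take $Y_0,Y_1,Y_2$ from Lemma 2. Put $\tau_rF=F(\cdot+r)$, so that $S_r=S_0\tau_r$. By (2) and the injectivity of $S_0$, we have $\tau_rY_k=Y_k$ for $k=0,1$ and $r=1,\sqrt2$.

Let $\mathcal Y_k$ be the space of germs at $-\infty$ of the functions whose classes lie in $Y_k$. It is finite dimensional and contains the constants and a nonconstant germ. Moreover,

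$$\mathcal Y_1=\{F\circ\delta:F\in\mathcal Y_0\}. \tag{12}$$

*Step 1: $\mathcal Y_0$ and $\mathcal Y_1$ consist of exponential polynomials and are closed under differentiation.* Let the components of a vector function $\mathbf f$ represent a basis of one of these spaces. There are invertible matrices $M_r$ and a number $a$ such that $\mathbf f(z+r)=M_r\mathbf f(z)$ for $z\le a$ and $r=1,\sqrt2$.

Let $t=m+n\sqrt2\ge0$ with integers $m,n$. From any $z\le a$ we can reach $z-t$ by steps $\pm1,\pm\sqrt2$ without leaving $(-\infty,a]$, by making the negative steps first. Hence the span of the components of $\mathbf f$ on $(-\infty,a]$ is invariant under $\tau_{-t}$. Such $t$ are dense in $[0,\infty)$, and a finite-dimensional function space is closed under pointwise limits. So the invariance holds for all $t\ge0$.

Thus $\mathbf f(z-t)=M(t)\mathbf f(z)$ for $z\le a$, where $M(t)$ is a continuous matrix semigroup with $M(0)$ the identity. It follows that $M(t)=e^{-tQ}$ for some matrix $Q$, and $\mathbf f'=Q\mathbf f$ on $(-\infty,a)$. This proves the claim. We now identify each germ with its exponential polynomial.

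*Step 2: $\delta$ is smooth near $-\infty$.* At each point, some member of $\mathcal Y_k$ has a nonzero derivative. Otherwise, by Step 1, all derivatives of all members would vanish there, and every member would be constant.

By finite dimensionality, the identities $F\circ\delta=G$ in (12) hold on one common open half-line. For $z$ in it, choose $F$ with $F'(\delta(z))\ne0$. Since $\delta$ is continuous, $\delta=F^{-1}\circ G$ near $z$, so $\delta$ is smooth there. Choosing instead $G$ with $G'(z)\ne0$ shows that $\delta'(z)\ne0$.

Hence $\chi=\delta'\circ\delta^{-1}$ is defined near $-\infty$, and $0<\chi\le1$. For $F\in\mathcal Y_0$, the derivative $(F\circ\delta)'=(\chi F')\circ\delta$ belongs to $\mathcal Y_1$. By (12),

$$\chi F'\in\mathcal Y_0\qquad\text{for all }F\in\mathcal Y_0. \tag{13}$$

*Step 3: $\chi$ is constant.* The complex span of $\{F':F\in\mathcal Y_0\}$ is nonzero, finite dimensional, and closed under differentiation. It therefore contains some $e^{\lambda y}$, and (13) shows that $\chi$ is an exponential polynomial.

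Order the complex numbers by real part and then by imaginary part. Let $\operatorname{top}(F)$ be the largest exponent of a nonzero exponential polynomial $F$. Then $\operatorname{top}(FG)=\operatorname{top}(F)+\operatorname{top}(G)$, and $\operatorname{top}(F')=\operatorname{top}(F)$ whenever $\operatorname{top}(F)\ne0$. If $F$ is real, nonzero, and bounded near $-\infty$, then its exponents have nonnegative real parts and occur in conjugate pairs. So $\operatorname{top}(F)\succeq0$, with equality only when $F$ is constant.

This applies to $\chi$. It also applies to each nonzero $F'$ with $F\in\mathcal Y_0$, since these germs are Lipschitz. Choose a nonconstant $F\in\mathcal Y_0$ that maximizes $\operatorname{top}(F')$. If $\chi$ were not constant, then $G=\chi F'\in\mathcal Y_0$ would satisfy $\operatorname{top}(G)\succ\operatorname{top}(F')\succeq0$. Then $\operatorname{top}(G')\succ\operatorname{top}(F')$, contrary to the choice of $F$.

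So $\delta'$ is constant near $-\infty$, which contradicts the hypothesis. □

**Proposition 1.** *Let $\delta$ be nonlinear and satisfy* (A1) *and* (A2). *There are a number $\rho$, pairs of strings $b_n^0,b_n^1$ of equal length with uniformly bounded entries, and a half-line $I=(-\infty,a]$ for which* (7) *holds.*

*Proof.* Suppose first that $\delta$ is not affine near $-\infty$. Take $\rho=0$ and $I=(-\infty,0]$. Let $W_n\subset\mathcal E$ be spanned by the classes of $F_w$, $|w|=n$. By (A2), $\dim W_0=1$.

Assume that $\dim W_n=2^n$. Lemma 4 gives products $S,S'$ of equal length with $SW_n\cap S'W_n=\{0\}$. They have the form $F\mapsto F\circ T_b$ for strings $b$ with entries in $\{0,1,\sqrt2\}$. Take these strings as $b^0_{n+1}$ and $b^1_{n+1}$. By (4), $W_{n+1}=S_0(SW_n\oplus S'W_n)$, which has dimension $2^{n+1}$. Independence of the classes in $\mathcal E$ implies (7).

In the remaining case we distinguish the compositions by their singularities, an idea used for neural networks by Fefferman [6]. Say that $F$ has *break point* $x$ if $(-\infty,x]$ is the largest half-line on which $F$ is affine. Since $\delta$ is nonlinear, it has a finite break point $x_0$. On $(-\infty,x_0]$ we have $\delta(z)=\beta z+\kappa$, where $\beta>0$ by (A2).

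Put $\rho=x_0-\delta(x_0)+1$, so that $T_r(x_0)>x_0$ for $r\ge\rho$. If $F$ has break point $x\le x_0$ and $r\ge\rho$, then $F\circ T_r$ has break point $(x-r-\kappa)/\beta<x_0$.

The break point of $F_\varnothing$ is $x_0$. Assume that the $F_w$, $|w|=n$, have distinct break points not exceeding $x_0$. Choose $t\in(0,1)$ that is not a difference of two of them, and put $b_{n+1}^0=(\rho)$ and $b^1_{n+1}=(\rho+t)$. The break points at level $n+1$ are again distinct and less than $x_0$.

In a nontrivial linear combination of the $F_w$, $|w|=n$, take the nonzero term with the smallest break point. All other nonzero terms are affine on a larger half-line. Hence the combination is not constant on $I=(-\infty,x_0+1]$. □

**Proposition 2.** *Assume* (A1) *and* (A2). *If $\delta$ is smooth and nonaffine on some open interval, then the conclusion of Proposition 1 holds with a bounded interval $I$.*

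*Proof.* Choose a bounded open interval $I$ on which $\delta$ is smooth and $\delta''\ne0$. Then $\delta'$ is strictly monotone and positive on $I$. Fix $p_*\in I$, and put $\rho=p_*-\delta(p_*)$ and $\delta_p(z)=\delta(p+z)-\delta(p)$ for $p\in I$.

Given $p_1,\dots,p_k\in I$, set $p_0=p_{k+1}=p_*$ and $b=(p_{i-1}-\delta(p_i))_{i=1}^{k+1}$. All such strings have entries in one bounded set, and

$$T_b\circ T_\rho(p_*+z)=p_*+\delta_{p_1}\circ\dots\circ\delta_{p_k}\circ\delta_{p_*}\circ\delta_{p_*}(z). \tag{14}$$

On the space of formal power series without constant term, let $\hat S_p$ be composition on the right with the Taylor series of $\delta_p$. This operator is injective and preserves the order of a series, that is, its lowest degree. If $\{\hat S_p:p\in I\}$ is separating, we repeat the first induction in Proposition 1, using (14). The Taylor series of $F_w(p_*+z)-p_*$, $|w|=n$, are then linearly independent, and (7) follows.

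Otherwise, take $Y_0,Y_1,Y_2$ from Lemma 2. The highest order $j$ of a nonzero element is the same in the three spaces. In each $Y_k$ the element of order $j$ is unique up to a scalar. Write it as

$$H_k=z^j\big(1+\tfrac j2\kappa_kz+\cdots\big).$$

By (2), $\hat S_pH_k=\delta'(p)^jH_{k+1}$. Comparing the coefficients of $z^{j+1}$ gives

$$\frac{\delta''(p)}{\delta'(p)}+\kappa_k\delta'(p)=\kappa_{k+1}\qquad(p\in I,\ k=0,1).$$

Subtract the two equations. Since $\delta'$ is not constant, $\kappa_0=\kappa_1=:\kappa$. Thus $\delta''=\kappa\delta'(1-\delta')$ on $I$, and $\kappa\ne0$. Solving this equation gives $e^{\kappa\delta_p(z)}-1=\delta'(p)(e^{\kappa z}-1)$ near $z=0$. By (14), for any choice of strings of the above form,

$$F_w(p_*+z)=p_*+\kappa^{-1}\log\big(1+\lambda_w(e^{\kappa z}-1)\big)\quad\text{near }z=0,$$

where $\lambda_w=F_w'(p_*)>0$.

At each level use $k=1$, with $p_1=p^0$ for one string and $p_1=p^1$ for the other. Then $\lambda_{wi}=\lambda_w\delta'(p^i)\delta'(p_*)^2$. Choose $p^0,p^1\in I$ so that $\delta'(p^0)/\delta'(p^1)$ differs from the finitely many ratios $\lambda_v/\lambda_w$ of the current level. By induction, the numbers $\lambda_w$, $|w|=n$, are distinct.

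If $\sum_{|w|=n}\alpha_wF_w$ is constant near $p_*$, expansion of the logarithm gives $\sum_w\alpha_w\lambda_w^m=0$ for all $m\ge1$. The Vandermonde determinant shows that all $\alpha_w$ vanish. □
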